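\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,a4,amsthm}

\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\rd}[1]{\langle #1 \rangle}
\newcommand\diag{\operatorname{diag}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theo}[lemma]{Theorem}
\newtheorem{coro}[lemma]{Corollary}

\title{Entrywise accurate reconstruction of tridiagonal matrices \\
from bidiagonal coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bidiagonal coordinates parametrize real symmetric tridiagonal matrices
with a given simple spectrum, including the reducible ones.
Leite, Saldanha and Tomei recover an $n \times n$ matrix from these
coordinates in $O(n^2)$ operations, with an accuracy that is known only
from experiments and depends on the choice of a permutation.

We give a reconstruction, based on Laurie's qd algorithm, which also takes
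$O(n^2)$ operations, works for every permutation and all values of the
coordinates, and performs no tests on them.
In the standard model of arithmetic with unit roundoff $u$, barring overflow
and underflow, the $k$-th off-diagonal entry and the distance from the $k$-th
diagonal entry to the least eigenvalue are computed to within a factor
$\exp(70nk^2u)$, however small the spectral gaps and the coordinates are.
The resulting order $n^3u$ is attained in this model, by our algorithm and by
the underlying qd scheme, while the worst condition number of the problem has
order $n$. With double-word operations the relative errors fall to $3u$,
provided $n^3u \le 1/3000$.
\end{abstract}

\medbreak

{\noindent\bf Keywords:} Jacobi matrix, inverse eigenvalue problem,
bidiagonal coordinates, high relative accuracy, qd algorithm.

\smallbreak

{\noindent\bf MSC-class:} 65F18; 65G50; 15A29.

\section{Introduction}

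Let $T$ be a real symmetric tridiagonal matrix of order $n \ge 2$, with
diagonal entries $a_1, \ldots, a_n$ and off-diagonal entries
$b_1, \ldots, b_{n-1}$. If all $b_k$ are positive, $T$ is a
{\it Jacobi matrix}. It is then determined by its eigenvalues $\lambda_i$ and
its {\it norming constants} $w_i$, the absolute values of the first
coordinates of its unit eigenvectors.

Several algorithms obtain $T$ from these data in $O(n^2)$ operations.
That of de Boor and Golub (\cite{BG}) generates orthogonal polynomials.
Gragg and Harrod (\cite{GH}) showed that this approach can be unstable and
replaced it by plane rotations, following Rutishauser.
The closest predecessor of the present work is the algorithm of Laurie
(\cite{Laurie}), which starts from the weights and the differences of
consecutive eigenvalues and only adds, multiplies and divides positive
numbers. Thus no operation suffers cancellation.
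This alone does not give a polynomial bound for the final error, because
intermediate results are used repeatedly: $n$ successive squarings already
multiply a relative error by $2^n$.
An estimate of order $n^2u$, which charges one rounding to each operation,
is sometimes attached to Laurie's algorithm (we recall it from the discussion
in \cite{OST}). We shall see that this estimate fails in the standard model,
and we know of no earlier proof of a polynomial bound.

Norming constants do not determine reducible matrices, those for which some
$b_k$ vanishes. Leite, Saldanha and Tomei (\cite{LST1}, \cite{LST2}) replaced
them by {\it bidiagonal coordinates} $\beta \in \RR^{n-1}$.
Each ordering of a simple spectrum gives a chart, and the charts cover the
manifold of all symmetric tridiagonal matrices with that spectrum.
The main result of \cite{LST1} is the {\it inverse bidiagonal algorithm},
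which computes $T$ from any $\beta$ in $O(n^2)$ operations and $O(n)$ storage,
with no division into cases.
Its accuracy is studied there by experiments, which favor certain orderings,
called {\it tight}. Even for a tight ordering and $n = 3$, its relative error
can be an arbitrarily large multiple of $u$ (section 7).

In this paper we present an algorithm with the same domain, the same order of
cost and the same absence of cases, and determine its worst case accuracy.
Let $\lmin$ be the least eigenvalue and set $\alpha_k = a_k - \lmin \ge 0$.
For nonnegative numbers, write
\[ x \approx_\epsilon y \quad\hbox{if}\quad
e^{-\epsilon} y \le x \le e^{\epsilon} y. \]
Assume that each operation is correct to within a factor $e^{\pm u}$, so that
overflow and underflow are excluded.
Our main result, theorem \ref{theo:main}, states that for every simple
spectrum, every ordering and every $\beta \in \RR^{n-1}$ the computed values
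have the correct signs and satisfy
\[ |\hat b_k| \approx_{70nk^2u} |b_k|, \qquad
\hat\alpha_k \approx_{70nk^2u} \alpha_k. \]
The bound involves neither the gaps in the spectrum nor the distance to the
reducible matrices, and no search for a good permutation is needed.
It applies equally to Laurie's scheme for Jacobi matrices, as written in
section 2.

Three further results locate this bound.
Rounding errors allowed by the model can change $b_k$ by a factor larger than
$\exp((n-k-1)k^2u/4)$, so the order $n^3u$ is exact for both algorithms
(theorem \ref{theo:lower}).
The problem itself is better behaved: in each chart, the worst relative
condition number of $b_k$ with respect to $\beta$ is exactly $n-1$
(theorem \ref{theo:cond}).
Finally, since the bound is polynomial, double-word operations yield $b_k$ and
$\alpha_k$ with relative error at most three units of roundoff, still at
quadratic cost, as long as $n^3$ times the unit roundoff is at most $1/3000$
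(corollary \ref{coro:dw}).
We do not know whether some $O(n^2)$ algorithm reaches an error $O(nu)$ in the
standard model without such extra precision.

The analysis follows a known pattern. Rounding errors in a qd sweep are
converted into small perturbations of its input and output, as in \cite{FP}
and \cite{DP}, and the effect of these perturbations is bounded by positivity,
as Koev does for totally nonnegative matrices (\cite{Koev}).
The specific ingredients are a scaling which carries the sweeps across the
reducible matrices (section 4) and a degree bound which controls the effect of
a perturbation on all the remaining sweeps at once (lemma \ref{lemma:degree}).

\section{Laurie's qd scheme}

This section contains known material, arranged for later use;
see \cite{Szego} for the classical formulas and \cite{Laurie} for the scheme.
Measures are positive and have finite support.
Let $\Delta_k(\mu)$ be the determinant of the matrix
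$(\int x^{i+j} d\mu)_{0 \le i,j < k}$, with $\Delta_0 = 1$.
Heine's formula reads
\begin{equation}
\Delta_k(\mu) = \sum_{|S| = k} \mu_S \, V(S)^2,
\label{eq:heine} \end{equation}
where $S$ runs over sets of atoms, $\mu_S$ is the product of their masses and
$V(S)$ is their Vandermonde determinant.
In particular, $\Delta_k$ is invariant under translations.
If $\mu$ has $m$ atoms and $0 \le k < m$, then
\begin{equation}
h_k(\mu) := \frac{\Delta_{k+1}(\mu)}{\Delta_k(\mu)} =
\min \left\{ \int P^2 d\mu \;\Big|\; P \hbox{ monic of degree } k \right\},
\label{eq:min} \end{equation}
and the minimizer has real zeros.
Let $J = J(\mu)$ be the $m \times m$ Jacobi matrix with
$\int f d\mu = \mu(\RR) f(J)_{11}$ for all $f$.
Its off-diagonal entries satisfy $b_k^2 = h_k/h_{k-1}$.
Denote by $A_{[l]}$ the leading $l \times l$ block of a matrix $A$.
Passing from monomials to orthonormal polynomials gives
\begin{equation}
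\Delta_l(W\mu) = \Delta_l(\mu) \det W(J)_{[l]}, \qquad l \le m,
\label{eq:W} \end{equation}
for every polynomial $W$ which is nonnegative on the atoms.

Suppose now that the atoms lie in $[0,\infty)$. Then $J = C^\ast C$, where $C$
is upper bidiagonal with diagonal entries $\sqrt{q_1}, \ldots, \sqrt{q_m}$ and
superdiagonal entries $\sqrt{e_1}, \ldots, \sqrt{e_{m-1}}$. Thus
\[ J_{11} = q_1, \qquad J_{k+1,k+1} = q_{k+1} + e_k, \qquad
J_{k,k+1}^2 = q_k e_k. \]
With $e_0 = \mu(\RR)$, we call $(e_0, q_1, e_1, \ldots, e_{m-1}, q_m)$ the
{\it array} of $\mu$. Its entries are positive, except that $q_m = 0$ when $0$
is an atom. By the spectral theorem, every sequence with these signs is the
array of exactly one measure. Taking $W = x$ in \eqref{eq:W}, we have
\begin{equation}
q_k = \frac{h_{k-1}(x\mu)}{h_{k-1}(\mu)}, \qquad
e_k = \frac{h_k(\mu)}{h_{k-1}(x\mu)}, \qquad 1 \le k < m.
\label{eq:qe} \end{equation}

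Two operations on measures have simple effects on arrays.
The {\it shift} translates $\mu$ to the right by $g > 0$.
The new array is given by $e_0' = e_0$, $t_1 = g$ and
\begin{equation}
q_k' = q_k + t_k \quad (1 \le k \le m), \qquad
e_k' = \frac{q_k e_k}{q_k'}, \quad
t_{k+1} = g + \frac{t_k e_k}{q_k'} \quad (1 \le k < m).
\label{eq:shift} \end{equation}
Indeed, these formulas imply $q_1' = q_1 + g$, $q_k' e_k' = q_k e_k$ and
$q_{k+1}' + e_k' = q_{k+1} + e_k + g$.

The {\it insertion} adds an atom of mass $M > 0$ at $0$ to a measure $\mu'$
with $m$ positive atoms. Set $d_0 = M$ and, for $0 \le k < m$,
\begin{equation}
e_k'' = e_k' + d_k, \qquad
q_{k+1}'' = \frac{e_k' q_{k+1}'}{e_k''}, \qquad
d_{k+1} = \frac{d_k q_{k+1}'}{e_k''},
\label{eq:insert} \end{equation}
and end with $e_m'' = d_m$, $q_{m+1}'' = 0$.
To see that this is the array of $\mu' + M\delta_0$, notice that in general
$\int x f d\mu = e_0 q_1 f(CC^\ast)_{11}$.
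Hence $x\mu$ is determined by the products $e_k q_{k+1}$, $k \ge 0$, and the
sums $q_k + e_k$, $k \ge 1$, where missing entries count as zero.
Formulas \eqref{eq:insert} preserve these numbers and increase the total mass
by $M$.

Laurie's scheme takes the eigenvalues in decreasing order,
$\sigma_1 > \cdots > \sigma_n$.
Let $\mu_m$ be the part of $\sum_i w_i^2 \delta_{\lambda_i}$ carried by
$\sigma_1, \ldots, \sigma_m$, translated so that $\sigma_m$ is at the origin.
{\it Stage} $m$ obtains the array of $\mu_{m+1}$ from that of $\mu_m$ by a
shift of $g_m = \sigma_m - \sigma_{m+1}$ followed by an insertion.
The last array gives $T - \lmin I$.

\section{Bidiagonal coordinates and their conditioning}

We recall the construction of the charts from \cite[section 3]{LST2}.
Let $\lambda_1, \ldots, \lambda_n$ be distinct real numbers
{\it in any order}; the order plays the role of the permutation $\pi$ in
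\cite{LST1} and \cite{LST2}.
Given $\beta \in \RR^{n-1}$, let $B$ be lower bidiagonal with diagonal
$\lambda$ and subdiagonal $\beta$, and set $\Lambda = \diag(\lambda)$.
Then $B = L^{-1} \Lambda L$, where $L$ is lower triangular with
\[ L_{ij} = \prod_{l=j}^{i-1} \frac{\beta_l}{\lambda_i - \lambda_l},
\qquad i \ge j. \]
Factor $L = QR$, with $Q$ orthogonal and $R$ upper triangular with positive
diagonal. The matrix with bidiagonal coordinates $\beta$ is
\[ T = \phi(\lambda,\beta) = Q^\ast \Lambda Q = R B R^{-1}. \]
It is symmetric, tridiagonal and continuous in $\beta$.
The last expression shows that $b_k = \rho_k \beta_k$, where
$\rho_k = R_{k+1,k+1}/R_{kk}$ is positive and continuous on all of
$\RR^{n-1}$.
The first column of $Q$ is proportional to that of $L$.
Thus, if no $\beta_j$ vanishes, dropping the signs of the $b_k$ turns $T$ into
$J(\mu)$, where
\begin{equation}
\mu = \sum_i w_i^2 \delta_{\lambda_i}, \qquad
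w_i^2 = \beta_1^2 \cdots \beta_{i-1}^2 \, \omega_i, \qquad
\omega_i = \prod_{j < i} (\lambda_i - \lambda_j)^{-2}.
\label{eq:w} \end{equation}
We do not normalize $w$, since a common factor has no effect on $J(\mu)$.
Up to such a factor, every positive vector $w$ occurs.

The next result measures how well the data determine the entries of $T$.

\begin{theo}
\label{theo:cond}
Let $\lambda$ and $\lambda'$ be lists of $n$ distinct numbers, ordered in the
same way, with
$|\lambda_i' - \lambda_j'| \approx_\epsilon |\lambda_i - \lambda_j|$
for all $i, j$.
\begin{enumerate}
\item[(a)] If $w$ and $w'$ are positive and $w_i' \approx_\eta w_i$ for all
$i$, the corresponding Jacobi matrices satisfy
\[ b_k' \approx_{(2k-1)\epsilon + 2\eta} b_k, \qquad
\alpha_k' \approx_{(4k-3)\epsilon + 4\eta} \alpha_k. \]
\item[(b)] If $|\beta_j'| \approx_\delta |\beta_j|$ for all $j$, the matrices
$\phi(\lambda,\beta)$ and $\phi(\lambda',\beta')$ satisfy
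\[ |b_k'| \approx_{(n-1)\delta + (2n+2k-3)\epsilon} |b_k|, \qquad
\alpha_k' \approx_{2(n-1)\delta + (4n+4k-7)\epsilon} \alpha_k. \]
\end{enumerate}
In the bounds for $b_k$, the coefficients $2k-1$ and $2$ in (a) are optimal
for all $1 \le k < n$, and so is the coefficient $n-1$ in (b), even for fixed
$\lambda = \lambda'$.
\end{theo}

\begin{proof}
Let $F: \RR \to \RR$ be piecewise linear, with $F(\lambda_i) = \lambda_i'$ and
slopes in $[0, e^\epsilon]$.
Let $\prod_l (x - \xi_l)$ be the minimizer in \eqref{eq:min} for $\mu$, and use
$\prod_l (x - F(\xi_l))$ as a competitor for $\mu'$.
Since $|\lambda_i' - F(\xi_l)| \le e^\epsilon |\lambda_i - \xi_l|$, we obtain
$h_k(\mu') \le e^{2k\epsilon + 2\eta} h_k(\mu)$.
By symmetry, $h_k(\mu') \approx_{2k\epsilon + 2\eta} h_k(\mu)$.
The same argument applies to $(x - \lmin)\mu$, with $2k+1$ in place of $2k$.
Item (a) now follows from $b_k^2 = h_k/h_{k-1}$ and from \eqref{eq:qe},
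applied after translating the least atom to $0$.

If no $\beta_j$ vanishes, \eqref{eq:w} shows that the numbers
$\log(w_i'/w_i)$ lie in an interval of length $(n-1)(\delta + 2\epsilon)$.
After rescaling $w'$, item (a) applies with $\eta$ equal to half this length.
This proves (b), the general case following by continuity.

For optimality, take a permutation $\tau$ and $w_{\tau(j)} = c_j t^j$, with
fixed $c_j > 0$. As $t \to 0$, a single term dominates \eqref{eq:heine}, and
\[ b_k \sim \frac{w_{\tau(k+1)}}{w_{\tau(k)}} \;
\frac{\prod_{j \le k} |\lambda_{\tau(k+1)} - \lambda_{\tau(j)}|}
{\prod_{j < k} |\lambda_{\tau(k)} - \lambda_{\tau(j)}|}. \]
This gives the coefficient $2$ at once.
For the coefficient $n-1$, choose $\tau(k) = 1$, $\tau(k+1) = n$ and
$\beta' = e^\delta \beta$.
For the coefficient $2k-1$, place
$\lambda_{\tau(1)}, \ldots, \lambda_{\tau(k-1)}$ in a small cluster at $0$, set
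$\lambda_{\tau(k)} = 1$, $\lambda_{\tau(k+1)} = G > 1$, and put the other
eigenvalues beyond $G$.
Multiply the gap to the right of $\lambda_{\tau(k)}$ by $e^\epsilon$ and the
gap to its left, if any, by $e^{-\epsilon}$.
The expression above changes by a factor which tends to $e^{(2k-1)\epsilon}$
as the cluster shrinks and $G \to \infty$.
\end{proof}

\section{The scaled qd algorithm}

If some $\beta_j$ is zero, masses in \eqref{eq:w} vanish and Laurie's scheme
breaks down. One could test for zeros and treat each block separately.
We show instead that every variable of the scheme is a known monomial in the
$\beta_j^2$ times a function which stays positive on the whole chart.
The algorithm computes these functions.

Let $s(m)$ be defined by $\lambda_{s(m)} = \sigma_m$.
List $s(1), \ldots, s(m)$ in increasing order as $i_1 < \cdots < i_m$, set
$i_0 = 1$, and let $p_m$ be the position of $s(m)$ in the list.
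The {\it links} of level $m$ are
\[ \gamma^m_k = \prod_{i_k \le j < i_{k+1}} \beta_j^2 \quad (0 \le k < m),
\qquad \gamma^m_m = 0. \]
Thus $\gamma^n = (1, \beta_1^2, \ldots, \beta_{n-1}^2, 0)$.
Removing an index from the list merges two links: for $p = p_{m+1}$,
\begin{equation}
\gamma^m_k = \gamma^{m+1}_k \ \ (k < p-1), \qquad
\gamma^m_{p-1} = \gamma^{m+1}_{p-1} \gamma^{m+1}_p, \qquad
\gamma^m_k = \gamma^{m+1}_{k+1} \ \ (k \ge p).
\label{eq:links} \end{equation}
We compute the links by \eqref{eq:links} for $m = n-1, \ldots, 1$, saving the
two factors of each product. They can then be restored in the order
$\gamma^1, \ldots, \gamma^n$ with no further arithmetic.

The array of $\mu_m$ will be represented by {\it scaled variables}
$\bar e_k$, $\bar q_k$ as follows:
\begin{equation}
e_k = \begin{cases} \gamma^m_k \bar e_k, & k < p_m, \\
\bar e_k, & k \ge p_m, \end{cases} \qquad
q_k = \begin{cases} \bar q_k, & k < p_m, \\
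\gamma^m_k \bar q_k, & k \ge p_m. \end{cases}
\label{eq:scale} \end{equation}
Start at level $1$ with $\bar e_0 = \omega_{s(1)}$ and $\bar q_1 = 1$.
For $m = 1, \ldots, n-1$, stage $m$ consists of two sweeps.

\medskip

{\noindent\it Shift.} Let $\gamma = \gamma^m$, $p = p_m$, $Y_0 = \bar e_0$ and
$t_1 = g_m$. For $k = 1, \ldots, m$, compute
\[ X_k = \begin{cases} \bar q_k + t_k, & k < p, \\
\gamma_k \bar q_k + t_k, & k \ge p, \end{cases} \]
and then, if $k < m$,
\[ r = \bar e_k / X_k, \qquad Y_k = \bar q_k r, \qquad
t_{k+1} = \begin{cases} g_m + \gamma_k t_k r, & k < p, \\
g_m + t_k r, & k \ge p. \end{cases} \]

{\noindent\it Insertion.} Let $\gamma = \gamma^{m+1}$, $p = p_{m+1}$ and
$D_0 = \omega_{s(m+1)}$. Set $\zeta_{p-1} = 1$ and
$\zeta_k = \gamma_{k+1} \zeta_{k+1}$ for $k = p-2, \ldots, 0$.
For $k = 0, \ldots, m-1$, compute the new scaled variables by
\[ \bar e_k = \begin{cases} Y_k + \zeta_k D_k, & k < p-1, \\
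\gamma_{k+1} Y_k + D_k, & k \ge p-1, \end{cases} \]
\[ r = X_{k+1}/\bar e_k, \qquad \bar q_{k+1} = Y_k r, \qquad
D_{k+1} = D_k r. \]
End with $\bar e_m = D_m$ and $\bar q_{m+1} = 1$.

\medskip

After the last stage, recover $q_k$ and $e_k$ from \eqref{eq:scale} and return
\begin{equation}
\rho_k = \sqrt{\bar q_k \bar e_k}, \qquad b_k = \beta_k \rho_k, \qquad
\alpha_1 = q_1, \qquad \alpha_k = q_k + e_{k-1} \quad (k \ge 2).
\label{eq:out} \end{equation}
We call this procedure the {\it scaled qd algorithm}.
The alternatives in its formulas involve only indices: once the order of the
eigenvalues is known, the sequence of operations is fixed.

\begin{prop}
\label{prop:exact}
For all distinct $\lambda_1, \ldots, \lambda_n$ and all
$\beta \in \RR^{n-1}$, the scaled qd algorithm divides only by positive
numbers and, in exact arithmetic, returns the values $\rho_k$, $b_k$,
$\alpha_k$ of $\phi(\lambda,\beta)$.
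\end{prop}

\begin{proof}
Links are nonnegative, while $g_m$ and $\omega_i$ are positive.
By induction, $t_k$, $X_k$, $Y_k$, $D_k$, $\bar e_k$ and $\bar q_k$ are all
positive. The outputs are therefore continuous in $\beta$, and we may assume
that no $\beta_j$ vanishes.

At level $1$, \eqref{eq:scale} gives $e_0 = w_{s(1)}^2$ and $q_1 = 0$, the
array of $\mu_1$. Assume \eqref{eq:scale} at level $m$ and set
\begin{equation}
q_k' = X_k, \qquad e_k' = \gamma^m_k Y_k.
\label{eq:mid} \end{equation}
In both cases $k < p_m$ and $k \ge p_m$ we have
$q_k e_k = \gamma^m_k \bar q_k \bar e_k$, and the first sweep is exactly
\eqref{eq:shift}.
For the second sweep, with $\gamma = \gamma^{m+1}$ and $p = p_{m+1}$, set
\begin{equation}
d_k = \gamma_k \zeta_k D_k \quad (k < p), \qquad d_k = D_k \quad (k \ge p).
\label{eq:d} \end{equation}
Then $d_0 = \gamma_0 \cdots \gamma_{p-1} \, \omega_{s(m+1)} = w_{s(m+1)}^2$.
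Substituting \eqref{eq:links}, \eqref{eq:mid} and \eqref{eq:d} in
\eqref{eq:insert} gives, for $0 \le k < m$,
\[ \begin{array}{c|c|c|c}
 & e_k'' & q_{k+1}'' & d_{k+1} \\ \hline
k < p-1 & \gamma_k (Y_k + \zeta_k D_k) & Y_k r & \zeta_k D_k r \\
k = p-1 & \gamma_k (\gamma_{k+1} Y_k + D_k) & \gamma_{k+1} Y_k r & D_k r \\
k \ge p & \gamma_{k+1} Y_k + D_k & \gamma_{k+1} Y_k r & D_k r
\end{array} \]
The last column agrees with \eqref{eq:d}. The other two, together with
$e_m'' = d_m$ and $\gamma_{m+1} = 0$, are \eqref{eq:scale} at level $m+1$.
At level $n$ we obtain $b_k^2 = q_k e_k = \beta_k^2 \bar q_k \bar e_k$, and
\eqref{eq:out} follows.
\end{proof}

\section{Accuracy}

We use the standard model of rounding in logarithmic form: each arithmetic
operation or square root returns the exact result times a
{\it rounding factor} in $[e^{-u}, e^u]$.
Floating point arithmetic with unit roundoff $u_0$ satisfies this with
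$u = -\log(1-u_0)$, in the absence of overflow and underflow.
The symbol $\rd{j}$ stands for any number in $[e^{-ju}, e^{ju}]$.
An {\it $\epsilon$-perturbation} of an array multiplies each entry by a number
in $[e^{-\epsilon}, e^\epsilon]$.

We first consider a single stage. Assume that no $\beta_j$ vanishes.
In lemma \ref{lemma:stage} and its proof, links and scaled variables denote
the computed numbers. The arrays and the $d_k$ are {\it defined} from them by
\eqref{eq:scale}, \eqref{eq:mid} and \eqref{eq:d}, with exact products.
Let $\hat g_m = g_m \rd{1}$ be the computed gap.

\begin{lemma}
\label{lemma:stage}
The computed array of level $m+1$ is obtained from that of level $m$ by the
following steps: a $4u$-perturbation, an exact shift by $\hat g_m$, an
$8u$-perturbation, an exact insertion of a mass
$\hat M_{m+1} \approx_{6nu} w_{s(m+1)}^2$, and a $5u$-perturbation.
The computed array of level $1$ is $(\hat M_1, 0)$, with
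$\hat M_1 \approx_{6nu} w_{s(1)}^2$.
\end{lemma}

\begin{proof}
In the shift, let $\tilde t_k$ be the value of $t_k$ before the addition which
produces it is rounded. Thus $t_k = \theta \tilde t_k$ with $\theta = \rd{1}$,
and $\tilde t_1 = t_1 = \hat g_m$.
We have $q_k' = (\kappa q_k + t_k)\delta$, where $\delta = \rd{1}$, and
$\kappa = 1$ if $k < p_m$, $\kappa = \rd{1}$ otherwise. Set
\[ \tilde q_k = q_k \kappa/\theta = q_k \rd{2}, \qquad
\tilde q_k' = \tilde q_k + \tilde t_k, \qquad \hbox{so that} \quad
q_k' = \tilde q_k' \theta\delta = \tilde q_k' \rd{2}. \]
For $k < m$, let $\delta_1$ and $\delta_2$ be the rounding factors of $r$ and
$Y_k$. Let $\delta_3$ collect those of the products in $t_{k+1}$, so that
$\delta_3 = \rd{2}$ if $k < p_m$ and $\delta_3 = \rd{1}$ otherwise.
With $\tilde e_k = e_k \delta_1 \delta_3/\delta = e_k \rd{4}$, we find
\[ \tilde t_{k+1} = \hat g_m + \frac{\tilde t_k \tilde e_k}{\tilde q_k'},
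\qquad
e_k' = \frac{\tilde q_k \tilde e_k}{\tilde q_k'} \,
\frac{\delta_2}{\kappa\delta_3}
= \frac{\tilde q_k \tilde e_k}{\tilde q_k'} \rd{3}. \]
The entry $e_0$ is unchanged. Hence the computed intermediate array is a
$3u$-perturbation of the exact shift of a $4u$-perturbation of the input.

Now consider the insertion, with $p = p_{m+1}$.
The three rows of the table in the proof of proposition \ref{prop:exact}
become, respectively,
\[ e_k'' = (e_k' + d_k\rd{1})\rd{1}, \qquad
e_k'' = (e_k'\rd{2} + d_k)\rd{1}, \qquad
e_k'' = (e_k'\rd{1} + d_k)\rd{1}; \]
the additional factor for $k = p-1$ is the rounding of the product in
\eqref{eq:links}. In every case,
$e_k'' = (\check e_k + d_k)\rd{2}$ for some $\check e_k = e_k'\rd{2}$.
Also,
\[ d_{k+1} = \frac{d_k q_{k+1}'}{e_k''} \rd{3}, \qquad
\frac{q_{k+1}''}{d_{k+1}} = \frac{e_k'}{d_k} \rd{3}. \]
The first formula counts the roundings of $r$, of $D_{k+1}$ and, if $k < p-1$,
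of $\zeta_k$. In the second one $r$ cancels. There remain the roundings of
$\bar q_{k+1}$ and $D_{k+1}$, and that of $\zeta_k$ (if $k < p-1$) or of the
merged link (if $k = p-1$).
Therefore, for some $\check q_{k+1} = q_{k+1}'\rd{5}$,
\[ d_{k+1} = \frac{d_k \check q_{k+1}}{\check e_k + d_k}, \qquad
q_{k+1}'' = \frac{\check e_k \check q_{k+1}}{\check e_k + d_k} \rd{5}. \]
Since $e_m'' = d_m$, the output is a $5u$-perturbation of the exact insertion
of $\hat M_{m+1} = d_0$ into the array $(\check e, \check q)$.
The two perturbations between the shift and the insertion add up to $8u$.

Finally, each $\hat M_m$ is the exact product of the computed $\omega_{s(m)}$
and a product of the $\beta_j^2$, $j < s(m)$, formed with fewer than $2n$
roundings. We obtain $\omega_i$ by multiplying fewer than $n$ differences,
squaring and inverting, which contributes $\rd{4n}$.
\end{proof}

Composing Lipschitz estimates for the individual stages would give an
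exponential bound. We avoid this by completing each intermediate measure with
the atoms which have not yet been inserted. What matters is that they all lie
on one side of the origin.

\begin{lemma}
\label{lemma:degree}
Let $\mu$ be a measure on $[0,\infty)$ and $\nu$ a measure, possibly zero, on
$[-y,0]$. If the array of $\tilde\mu$ is an $\epsilon$-perturbation of that of
$\mu$, then for all $k$
\[ \Delta_k(\tilde\mu + \nu) \approx_{k^2\epsilon} \Delta_k(\mu + \nu), \qquad
\Delta_k\big((x+y)(\tilde\mu + \nu)\big) \approx_{(k^2+k)\epsilon}
\Delta_k\big((x+y)(\mu + \nu)\big). \]
\end{lemma}

\begin{proof}
Say that a function of the array is {\it positive of degree $d$} if it is a
polynomial with nonnegative coefficients, of degree at most $2d$, in the
square roots of the entries. An $\epsilon$-perturbation changes such a
function by a factor between $e^{-d\epsilon}$ and $e^{d\epsilon}$.

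Every minor of the bidiagonal matrix $C$ is zero or a product of entries.
By the Cauchy-Binet formula, minors of order $l$ of $J = C^\ast C$ are
positive of degree $l$. The same holds for $J + cI$ when $c \ge 0$.
Indeed, a principal minor of $J + cI$ is a sum of principal minors of $J$
times powers of $c$, and any minor of a tridiagonal matrix is zero or a
product of principal minors and off-diagonal entries
(\cite[chapter II]{GK}).
If $W$ is a product of $r$ factors $x + c_i$ with $c_i \ge 0$, Cauchy-Binet
shows that $\det W(J)_{[l]}$ is positive of degree $rl$.
Moreover, if $l$ does not exceed the number of atoms of $\mu$, then
\[ \Delta_l(\mu) = \prod_{j=0}^{l-1} (e_0 \, q_1 e_1 \cdots q_j e_j) \]
has degree $l^2$. By \eqref{eq:W}, $\Delta_l(W\mu)$ is positive of degree
$l^2 + rl$. For larger $l$ it vanishes identically.

Group the terms of \eqref{eq:heine} according to the set $S$ of atoms taken
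from $\nu$:
\begin{equation}
\Delta_k(\mu + \nu) = \sum_{|S| \le k} \nu_S \, V(S)^2 \,
\Delta_{k-|S|}\Big( \prod_{\xi \in S} (x - \xi)^2 \, \mu \Big).
\label{eq:split} \end{equation}
All $\xi$ are nonpositive. With $l = k - |S|$, the corresponding term is thus
positive of degree $l^2 + 2(k-l)l \le k^2$.
For the second estimate, replace $\nu$ by the positive measure $(x+y)\nu$ and
$\mu$ by $(x+y)\mu$ in \eqref{eq:split}. The extra factor raises the degree by
$l \le k$.
\end{proof}

\begin{theo}
\label{theo:main}
Let $\lambda_1, \ldots, \lambda_n$ be distinct real numbers in any order and
let $\beta \in \RR^{n-1}$. If all rounding factors lie in $[e^{-u}, e^u]$, the
outputs of the scaled qd algorithm satisfy
\[ \hat\rho_k \approx_{70nk^2u} \rho_k, \qquad
|\hat b_k| \approx_{70nk^2u} |b_k| \quad (1 \le k < n), \qquad
\hat\alpha_k \approx_{70nk^2u} \alpha_k \quad (1 \le k \le n), \]
and $\hat b_k$ has the sign of $b_k$.
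\end{theo}

\begin{proof}
Assume first that no $\beta_j$ vanishes.
Lemma \ref{lemma:stage} connects the computed arrays of levels $1$ and $n$ by
a chain of perturbations, exact shifts and exact insertions.
To each array in the chain associate a {\it completed measure}: add to the
measure of the array the atoms which remain to be inserted, with masses
$\hat M_j$, at the nonpositive positions determined by the remaining gaps
$\hat g_j$.
Let $-y$ be the least atom of the completed measure. It is the last atom to be
inserted, or $0$ if none remains, and so is not moved by the perturbations.
Write $\Delta_k$ and $\Delta_k^+$ for the determinants of the completed
measure and of its product with $x + y$.

An exact shift translates the completed measure, and an exact insertion leaves
it unchanged. Neither affects $\Delta_k$ or $\Delta_k^+$.
The perturbations have total size $17(n-1)u$, and their effect is bounded by
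lemma \ref{lemma:degree}.
The first completed measure has the masses of $\mu_n$ up to factors $\rd{6n}$
and its distances between atoms up to factors $\rd{1}$.
By \eqref{eq:heine}, its $\Delta_k$ and $\Delta_k^+$ are those of $\mu_n$ up
to factors $\rd{6nk + k^2}$.
The last completed measure is the measure $\hat\mu$ of the final computed
array. Adding up,
\[ \Delta_k(\hat\mu) \approx_{(17k^2 + 6k)nu} \Delta_k(\mu_n), \qquad
\Delta_k(x\hat\mu) \approx_{(17k^2 + 23k)nu} \Delta_k(x\mu_n). \]
By \eqref{eq:qe},
\[ q_k e_k = \frac{\Delta_{k+1}\Delta_{k-1}}{\Delta_k^2}, \qquad
q_k = \frac{\Delta_k^+ \Delta_{k-1}}{\Delta_{k-1}^+ \Delta_k}, \qquad
e_{k-1} = \frac{\Delta_k \Delta_{k-2}^+}{\Delta_{k-1} \Delta_{k-1}^+}, \]
for $1 \le k < n$ in the first two formulas and $2 \le k \le n$ in the third;
$q_n = 0$ in both arrays.
The logarithmic error in $q_k e_k$ is thus at most
$(68k^2 + 24k + 34)nu \le 126nk^2u$.
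Those in $q_k$ and $e_{k-1}$ are at most $(68k^2 - 10k + 5)nu \le 68nk^2u$.
The rounding of $\beta_k^2$ and the operations in \eqref{eq:out} contribute at
most $3u$ to each output. Since $n \ge 2$, the estimates follow.

For arbitrary $\beta$, record the rounding factors of the given run, taking
the factor $1$ whenever the exact result is zero.
With these factors fixed, the outputs are continuous functions of $\beta$,
because all denominators remain positive.
The estimates hold on the dense set where no coordinate vanishes, since their
proof used only the size of the factors. The exact values are also continuous,
so the estimates hold everywhere. The claim about signs follows from
$\hat\rho_k > 0$.
\end{proof}

Notice that $\rho_k = b_k/\beta_k$ is computed accurately even where
$\beta_k = 0$.
The diagonal of $T$ is obtained as $\lmin + \hat\alpha_k$. Its entries are
therefore accurate relative to $\alpha_k + |a_k|$, and relative to themselves
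if $\lmin \ge 0$.
The proof also covers the unscaled scheme
\eqref{eq:shift}--\eqref{eq:insert} for given positive masses, organized in
the same way: simply omit the products by links.

Reversing both lists $\lambda$ and $\beta$ reverses the order of the rows and
columns of $T$. Indeed, the norming constants of the reversed Jacobi matrix
are proportional to $(w_i \prod_{j \ne i} |\lambda_i - \lambda_j|)^{-1}$
(\cite{BG}), and by \eqref{eq:w} these correspond to the reversed lists; the
reducible case follows by continuity.
A second run, as in the two-sided algorithms of \cite{LST1}, thus replaces $k$
by $\min(k, n+1-k)$ in the bounds.

\section{Operational costs}

Each index $k$ requires at most four products and quotients in the shift and
five in the insertion, including $\zeta_k$.
The numbers $\omega_i$ cost $n^2/2 + O(n)$ products, and the links and outputs
cost $O(n)$. The total is at most $5n^2 + O(n)$ products and quotients,
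$2n^2 + O(n)$ sums and differences, and $n-1$ square roots, besides sorting the
eigenvalues.
The only differences are those of two input eigenvalues.
Only the current level and the saved factors in \eqref{eq:links} are kept, so
the storage is $O(n)$.
The inverse bidiagonal algorithm is somewhat cheaper, with about $7n^2/2$
products and quotients once a permutation has been chosen.

At the price of another constant factor, the growth of the error can be
removed over a large range of $n$.
Consider binary floating point arithmetic with rounding to nearest and unit
roundoff $u_0 \le 2^{-24}$.
A {\it double-word number} is an unevaluated sum of two floating point
numbers, the first of which is the rounded value of the sum.
Barring overflow and underflow, sums, products and quotients of such numbers
can be computed in a bounded number of floating point operations with relative
error at most $16u_0^2$ (\cite{JMP}).

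\begin{coro}
\label{coro:dw}
Let the distinct $\lambda_i$ and the $\beta_j$ be floating point numbers and
assume $n^3u_0 \le 1/3000$. Barring overflow and underflow, all $b_k$ and
$\alpha_k$ can be computed with relative error at most $3u_0$, in $O(n^2)$
floating point operations and $O(n)$ storage.
\end{coro}

\begin{proof}
Run the algorithm with double-word operations, so that $u = 17u_0^2$, up to
the computation of $\bar q_k \bar e_k$ and $\alpha_k$.
By the proof of theorem \ref{theo:main}, the logarithmic errors in
$\sqrt{\bar q_k \bar e_k}$ and $\alpha_k$ are at most
$70 \cdot 17 \, n^3u_0^2 < 0.4u_0$.
Round both results to one word, and then take the square root and the product
by $\beta_k$ in working precision.
This adds at most $-\frac52 \log(1-u_0)$ to the logarithmic error, for a total
below $2.95u_0$.
\end{proof}

For $u_0 = 2^{-53}$, the condition holds for $n \le 14000$.

\section{Worst cases}

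We compare the algorithms on explicit data; no numerical experiments are
reported. For the inverse bidiagonal algorithm, take
$\lambda = (0, 1, 1+\epsilon)$ and $\beta = (1/2, \epsilon/2)$.
This ordering is tight in the sense of \cite{LST1}, that is,
$|\beta_k| \le |\lambda_{k+1} - \lambda_k|$ for all $k$.
The masses are $1$, $1/4$ and $1/(16(1+\epsilon)^2)$, so that $b_1$ has order
$1$ and $b_2$ has order $\epsilon$ as $\epsilon \to 0$.
In the notation of \cite[section 4]{LST1}, the algorithm computes
\[ \tilde r_{33} = (\lambda_3 - a_2) \tilde r_{23} - b_1^2 \tilde r_{13},
\qquad b_2 = \beta_2 \sqrt{\tilde r_{33}/\tilde r_{22}}. \]
Here $\tilde r_{13} = 1/(\epsilon(1+\epsilon))$, while
$\tilde r_{11} = \sum_i w_i^2$, $\tilde r_{22} = \rho_1^2 \tilde r_{11}$ and
$\tilde r_{33} = \rho_2^2 \tilde r_{22}$ have order $1$.
A single rounding of $b_1^2 \tilde r_{13}$ can therefore cause a relative
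error of order $u/\epsilon$ in $b_2$.
The bound in theorem \ref{theo:main} does not depend on $\epsilon$.

We now show that the cubic growth in that bound is not an artifact of the
proof. Three factors of order $n$ combine. A small eigenvalue depends on many
entries of the array, these entries are rounded in many stages, and the
eigenvalue is then raised to a high power.

\begin{theo}
\label{theo:lower}
Let $2 \le k \le n-2$ and $u > 0$. For any prescribed ordering of the
eigenvalues, there are data $\lambda$, $\beta$, with no $\beta_j$ equal to
zero, and rounding factors in $[e^{-u}, e^u]$ for which the scaled qd
algorithm gives
\[ \log(\hat b_k/b_k) > \frac{(n-k-1)k^2}{4} \, u. \]
The same holds for the unscaled scheme \eqref{eq:shift}--\eqref{eq:insert}.
\end{theo}

\begin{proof}
Set $N = \lfloor k/2 \rfloor$, $H = k - N$ and $\ell = n-k-1$.
For $\tau > 0$, let $\nu_\tau$ be the measure with $N+1$ positive atoms whose
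array has $e_0 = \cdots = e_N = 1$ and $q_1 = \cdots = q_{N+1} = \tau$.
Our data consist of $\nu_\tau$, followed by $\ell$ atoms of mass $M_0$ at
$0, -g, \ldots, -(\ell-1)g$ and $H$ atoms of mass $M_1$ at
$-\ell g, \ldots, -(\ell+H-1)g$.
By \eqref{eq:w}, this measure occurs in every chart, up to a constant factor
which only rescales the entry $e_0$.

Let all operations be exact, with one exception. In each of the $\ell$ stages
which insert an atom of mass $M_0$, the products giving
$\bar q_1, \ldots, \bar q_{N+1}$ (or $q_1'', \ldots, q_{N+1}''$, in the
unscaled scheme) have rounding factor $e^u$.
These products are not used again within their stage. The effect is thus to
multiply $q_1, \ldots, q_{N+1}$ by $e^u$ at the end of the stage.
Let $\hat\nu$ be the measure represented after these $\ell$ stages.
Then $|\hat b_k|$ is the $k$-th off-diagonal entry of the Jacobi matrix of
$\hat\nu + M_1 \sum_{j=1}^H \delta_{-jg}$.
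We take three successive limits.

First let $M_1 \to \infty$. By \eqref{eq:split}, $\hat b_k^2$ tends to the
value of $\Delta_{N+1}\Delta_{N-1}/\Delta_N^2$ at the measure
$\prod_{j=1}^H (x + jg)^2 \, \hat\nu$.

Next let $g, M_0 \to 0$. We claim that $\hat\nu \to \nu_{e^{\ell u}\tau}$
weakly, with bounded supports.
Suppose that measures with at least $N+2$ atoms in a fixed interval $[0,K]$
converge weakly to some $\nu_s$.
By \eqref{eq:qe}, the entries $e_0, \ldots, q_{N+1}$ of their arrays converge
to those of $\nu_s$, and $e_{N+1} \to 0$. The later entries are bounded by
$K$. After multiplication of $q_1, \ldots, q_{N+1}$ by $e^u$, the Jacobi
matrices are still bounded, their leading blocks of order $N+1$ tend to
$J(\nu_{e^us})$, and their entries in position $(N+1, N+2)$ tend to $0$.
Hence all moments converge to those of $\nu_{e^us}$.
Applying this $\ell$ times proves the claim. Thus
$\hat b_k^2 \to f(e^{\ell u}\tau)$, where
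\[ f(\tau) = \frac{\Delta_{N+1}\Delta_{N-1}}{\Delta_N^2}(x^{2H}\nu_\tau). \]
The same argument with $u = 0$ gives $b_k^2 \to f(\tau)$.

Finally let $\tau \to 0$. Write $J(\nu_\tau) = J = C^\ast C$.
We have $\Delta_l(\nu_\tau) = \tau^{l(l-1)/2}$ for $l \le N+1$, and
$\det J^{2H} = \tau^{2H(N+1)}$.
Since $C$ is upper triangular and $CC^\ast \to \diag(1, \ldots, 1, 0)$,
\[ \det (J^{2H})_{[l]} =
\tau^l \det \big((CC^\ast)^{2H-1}\big)_{[l]} \sim \tau^l, \qquad l \le N. \]
By \eqref{eq:W}, $f(\tau) \sim \tau^{2H(N+1) - N}$.
The iterated limit of $\log(\hat b_k/b_k)$ is therefore
$\ell u \, (HN + H - N/2)$.
Since $HN \ge (k^2-1)/4$ and $H - N/2 \ge k/4$, this is strictly larger than
$\ell u k^2/4$.
\end{proof}

For $k$ near $2n/3$, the lower bound is asymptotic to $n^3u/27$.
For $2 \le k \le n/2$ it matches theorem \ref{theo:main} up to a constant
factor, so that the two-sided version also has worst case of order $n^3u$.
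The theorem concerns all the rounding errors permitted by the standard model.
It does not assert that rounding to nearest produces this particular pattern.

\begin{thebibliography}{10}

\bibitem{BG}{de Boor, C. and Golub, G. H.,
The numerically stable reconstruction of a Jacobi matrix from spectral data,
Linear Algebra Appl. 21, 245--260, 1978.}

\bibitem{DP}{Dhillon, I. S. and Parlett, B. N.,
Orthogonal eigenvectors and relative gaps,
SIAM J. Matrix Anal. Appl. 25, 858--899, 2004.}

\bibitem{FP}{Fernando, K. V. and Parlett, B. N.,
Accurate singular values and differential qd algorithms,
Numer. Math. 67, 191--229, 1994.}

\bibitem{GK}{Gantmacher, F. R. and Krein, M. G.,
Oscillation matrices and kernels and small vibrations of mechanical systems,
revised edition, AMS Chelsea, Providence, 2002.}

\bibitem{GH}{Gragg, W. B. and Harrod, W. J.,
The numerically stable reconstruction of Jacobi matrices from spectral data,
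Numer. Math. 44, 317--335, 1984.}

\bibitem{JMP}{Joldes, M., Muller, J.-M. and Popescu, V.,
Tight and rigorous error bounds for basic building blocks of double-word
arithmetic, ACM Trans. Math. Software 44, no. 2, 2017.}

\bibitem{Koev}{Koev, P.,
Accurate eigenvalues and SVDs of totally nonnegative matrices,
SIAM J. Matrix Anal. Appl. 27, 1--23, 2005.}

\bibitem{Laurie}{Laurie, D. P.,
Accurate recovery of recursion coefficients from Gaussian quadrature formulas,
J. Comput. Appl. Math. 112, 165--180, 1999.}

\bibitem{LST1}{Leite, R. S., Saldanha, N. C. and Tomei, C.,
Reconstruction of tridiagonal matrices from spectral data,
{\tt arXiv:math/0508099}, 2005.}

\bibitem{LST2}{Leite, R. S., Saldanha, N. C. and Tomei, C.,
An atlas for tridiagonal isospectral manifolds,
Linear Algebra Appl. 429, 387--402, 2008; {\tt arXiv:math/0608558}.}

\bibitem{OST}{O'Leary, D. P., Strako\v{s}, Z. and Tich\'y, P.,
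On sensitivity of Gauss-Christoffel quadrature,
Numer. Math. 107, 147--174, 2007.}

\bibitem{Szego}{Szeg\H{o}, G.,
Orthogonal polynomials, fourth edition,
American Mathematical Society, Providence, 1975.}

\end{thebibliography}
\end{document}
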